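# Dimension Limits of Distance-Based Sufficient Variable Screening with Independent Noise Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sufficient variable screening looks for active predictors that are marginally independent of the response by measuring the dependence between one predictor and all remaining variables. We ask how large the dimension $p$ can be if the distance underlying this measure may be chosen freely, but is not learned from the sample. We assume a fixed number of relevant predictors at unknown positions, independent and identically distributed noise predictors, and a bounded density ratio. If each pairwise dissimilarity has $b$ bits and $p\gg bn^2$, then the rank of such a predictor is asymptotically uniform, whatever function of the dissimilarity matrix is used. For arbitrary real-valued dissimilarities, the same holds for linear statistics when $p\gg n^2\ln n$, and for algebraic statistics, including distance correlation, when $p\gg n^3$. For threshold rules and an interaction of $k+1$ binary predictors, the critical dimension is of exact order $bn(n/\ln p)^{1/k}$. For binary pair interactions, a modified two-stage utility succeeds up to $p\asymp n^2/\ln n$.

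*Key words and phrases:* Distance correlation; Feature screening; Hidden predictor; Lower bound; Right censoring.

## 1. Introduction

Since Fan and Lv (2008), most screening methods have ranked predictors by a marginal utility. Li, Zhong and Zhu (2012) used the distance correlation of Székely, Rizzo and Bakirov (2007). He, Wang and Hong (2013) and Song et al. (2014) developed utilities for censored responses. These methods allow $p$ to grow exponentially in a power of the sample size $n$. They miss an active predictor that is marginally independent of the response. We call such a predictor *hidden*.

Yang, Yin and Zhang (2019) proposed to find hidden predictors through the dependence between one predictor and all remaining variables. Yang, Yuan and Yin (preprint SS-2021-0250; hereafter YYY) developed one-stage and two-stage procedures of this kind for right censored data. Their algorithms are written for a generic independence measure and implemented with Euclidean distance correlation. Their sure screening theorems assume a lower bound on the population utility of every active predictor, and their discussion suggests trying other kernels. This raises a question. *If the distance and the statistic may both be chosen freely, up to what dimension can a hidden predictor be found in this way?*

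Distance and kernel tests are known to lose power in high dimension; see Ramdas et al. (2015), Zhu et al. (2020), Han and Shen (2021) and Yan and Zhang (2023). Those results analyze particular statistics with structured kernels, so they leave room for a better distance. Chakraborty and Zhang (2021) constructed improved distances and conjectured that an intrinsic difficulty remains. Bounds of low coordinate degree (Kunisky, 2024) allow arbitrary kernels, but control means and variances rather than error probabilities. Diakonikolas et al. (2025) bound the error of polynomial threshold tests in a Gaussian problem.

The closest bounds for arbitrary summaries come from distributed inference (Shamir, 2014; Braverman et al., 2016; Dagan and Shamir, 2018). There each observation belongs to one party. The queries of Feldman and Ghazi (2017) involve several observations, but use fresh ones each time. In a distance matrix every observation is reused in $n$ overlapping pairs, and those arguments do not apply.

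In this paper, we prove limits that hold for every dissimilarity fixed in advance. Our model has a fixed number of relevant predictors among independent noise predictors, and a bounded density ratio. The last condition is automatic for predictors with finitely many values. The table gives the dimensions at which the rank of a hidden predictor becomes uniform.

| Dissimilarity | Statistic | Rank is uniform when |
|---|---|---|
| any, with $b$ bits | any | $p\gg bn^2$ |
| any, real-valued | linear, such as distance covariance | $p\gg n^2\ln n$ |
| any, real-valued | algebraic, such as distance correlation | $p\gg n^3$ |

The first two rows are attained up to logarithmic factors for binary pair interactions. For threshold rules and binary interactions of any fixed order, we find the critical dimension up to a constant factor. Under a moment condition that covers Gaussian linear models, the limits are larger but remain polynomial in $n$.

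The main device represents the samples from all candidate models as subsamples of one pool of pure noise. It is related to the simultaneous-message argument of Babai et al. (2003), who fix a small set of inputs for the other players. We combine it with a level-$k$ inequality, used much as in Gavinsky et al. (2008), and with a version of the container lemma of Braverman et al. (2019).

Section 2 defines the class of utilities, and Section 3 gives two procedures in this class. Section 4 states the results, Section 5 gives examples, and Section 6 is a discussion. All proofs are in the Appendix.

Throughout, limits are taken as $n\to\infty$, and $c$ is a positive constant that does not depend on $n$, $p$ or $b$. We write $\perp$ for independence.

## 2. Preliminaries and Pairwise Utilities

### 2.1 Some preliminaries

Let $Y$ be the survival time, $C$ the censoring time and $\mathbf X=(X_1,\ldots,X_p)$ the predictors. Put $T=\min(Y,C)$, $\delta=1\{Y<C\}$ and $R=(T,\delta)$. We observe $n$ independent copies $O_i$ of $O=(R,\mathbf X)$. Uncensored data are a special case.

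A predictor $X_\beta$ can be discarded if $(Y,\mathbf X_{-\beta})\perp X_\beta$, or equivalently if $Y\perp X_\beta$ and $X_\beta\perp\mathbf X_{-\beta}\mid Y$. YYY accordingly compute three censoring-weighted squared distance correlations:

- $\hat u^{\rm M}_\beta$, between $X_\beta$ and $T$;
- $\hat u^*_\beta$, between $X_\beta$ and $(T,\mathbf X_{-\beta})$;
- $\hat u^{**}_\beta$, between $X_\beta$ and $\mathbf X_{-\beta}$, averaged over slices of $T$.

Their procedures CSVS$_1$ and CSVS$_2$ keep the $d_1$ predictors with the largest $\hat u^{\rm M}_\beta$. They then add $d-d_1$ others according to $\hat u^*_\beta$ or $\hat u^{**}_\beta$, respectively.

### 2.2 Pairwise utilities

**Definition 1.** A *pairwise utility* for the predictor $X_\beta$ has the form
$$\hat u_\beta=\Psi_\beta(\mathbf V_\beta,\mathbf K_\beta),\qquad \mathbf V_\beta=(R_i,X_{i\beta})_{i\le n},\qquad \mathbf K_\beta=\{\rho_\beta(O_i,O_l)\}_{i,l\le n},$$
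where $\rho_\beta$ and $\Psi_\beta$ are measurable functions.

Thus the responses and the column under examination are known exactly, and the other columns are seen through a matrix of dissimilarities. The function $\rho_\beta$ need not be a metric, or even symmetric. Both functions may depend on $n$, $p$ and the model, but not on the positions of the relevant predictors. We also allow $\rho_\beta$ a third argument $\xi_{il}$. These are independent and identically distributed random seeds, independent of the data, which we count as part of $\mathbf V_\beta$.

**Definition 2.** A family of pairwise utilities is *$b$-bit* if each $\rho_\beta$ takes at most $2^b$ values, where $b\ge1$.

It has *degree $g$* if each $\rho_\beta$ is real-valued and the following holds for all $\beta\ne\beta'$. The sign of $\hat u_\beta-\hat u_{\beta'}$ is determined by $(\mathbf V_\beta,\mathbf V_{\beta'})$ and the signs of at most $n^{c_0}$ polynomials of degree at most $g$ in the entries of $(\mathbf K_\beta,\mathbf K_{\beta'})$. The coefficients may be any measurable functions of $(\mathbf V_\beta,\mathbf V_{\beta'})$. The constants $g$ and $c_0$ are fixed.

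Distance covariance and the Hilbert–Schmidt independence criterion (HSIC; Gretton et al., 2005) have degree one for every fixed kernel. This remains true after slicing, bias correction or Kaplan–Meier weighting. Statistics that depend on $\mathbf K_\beta$ only through the ordering of its entries, such as nearest-neighbor statistics, also have degree one. The normalized utilities of YYY have fixed degree, and are $O(\ln p)$-bit when the predictors take finitely many values (Appendix A.4).

We write $\operatorname{rk}(\beta)$ for the rank of $\hat u_\beta$ in decreasing order, with ties broken by index.

## 3. Two Screening Procedures for Binary Predictors

The following procedures will show that the limits are attained. In this section $X_j\in\{-1,1\}$.

*(i) A two-stage Euclidean utility.* Fix a finite partition $\mathcal J$ of the range of $R$ into slices, and let
$$\hat u^{\rm E}_\beta=\frac1{n^2}\sum_{I\in\mathcal J}\ \sum_{i\ne l:\ R_i,R_l\in I}\big(1-|X_{i\beta}-X_{l\beta}|\big)\Big(p-1-\tfrac12\|\mathbf X_{i,-\beta}-\mathbf X_{l,-\beta}\|^2\Big).$$
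This is the two-stage covariance with a squared distance, known centering and no censoring weights. The diagonal is removed, as in Chen and Qin (2010). The utility has degree one.

*(ii) A coordinate sampling utility.* Fix $k\ge1$ and a function $\phi$ with $|\phi|\le1$. Let $\xi_{il}$ be a list of $b$ independent uniform indices from $\{1,\ldots,p\}$, and let the $(i,l)$ entry be $(X_{ij})_{j\in\xi_{il}}$. For a set $S$ of $k$ indices, let $I_{iS}$ indicate that every member of $S$ occurs in $\xi_{i1},\ldots,\xi_{in}$. Put $\gamma=\Pr(I_{iS}=1)$ and
$$\hat u^{\rm S}_\beta=\max_{|S|=k,\ \beta\notin S}\Big|\frac1{n\gamma}\sum_{i=1}^n I_{iS}\,\phi(R_i)X_{i\beta}\prod_{j\in S}X_{ij}\Big|.$$
This $b$-bit utility divides the coordinates among observations, much as the protocols discussed by Dagan and Shamir (2018) divide them among machines. It serves only to establish sharpness.

## 4. Theoretical Properties

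We use the following conditions.

**(C1):** There is a set $\mathcal D$ of $s\ge2$ predictors for which the law of $(R,\mathbf X_{\mathcal D})$ is fixed. Each of these predictors has marginal law $\nu$. The law of $(R,\mathbf X_{\mathcal D})$ has a density $L$ with respect to $Q\otimes\nu^s$, where $Q$ is the law of $R$. The other predictors are independent with law $\nu$, and are independent of $(Y,C,\mathbf X_{\mathcal D})$. The members of $\mathcal D$ occupy uniformly random distinct positions.

**(C2):** $L\le M$ for some constant $M$.

**(C3):** The predictor $X_\alpha$, $\alpha\in\mathcal D$, is hidden to order $k\ge1$. That is, for every $S\subset\mathcal D\setminus\{\alpha\}$ with $|S|<k$, the variables $R$, $X_\alpha$ and $X_j$, $j\in S$, are mutually independent.

Condition (C1) is favorable to sufficient screening, because every predictor outside $\mathcal D$ satisfies $(Y,\mathbf X_{-\beta})\perp X_\beta$ exactly. The predictors within $\mathcal D$ may be dependent. Probabilities include the random positions, which are immaterial for procedures that treat all coordinates alike.

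Condition (C2) holds for every model when $\nu$ has finite support, since then $L\le(\min_x\nu\{x\})^{-s}$. It also holds for independent predictors when the hazard lies between two positive constants, censoring is independent of $(Y,\mathbf X)$, and follow-up is bounded. For $k=1$, condition (C3) says only that $X_\alpha\perp R$.

Let $P_0=Q\otimes\nu^p$ be the law under which all predictors are noise.

**Theorem 1.** *Assume (C1), (C2) and (C3), and consider any family of $b$-bit pairwise utilities.*

*(i) If $n(nb/p)^k\to0$, then $\operatorname{rk}(\alpha)/p$ converges in distribution to the uniform law on $(0,1)$.*

*(ii) Suppose that $X_\beta$ is retained when $\hat u_\beta$ exceeds a fixed threshold, and that the expected number retained under $P_0$ is at most $d$, where $0<d<p$. Then, for $p\ge2s$,*
$$\Pr(X_\alpha\text{ is retained})\le\frac{c\,n(nb/p)^k+\ln2}{\ln(p/d)}.\tag{4.1}$$

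By part (i), once $p\gg bn^2$, keeping the top $d$ predictors is asymptotically no better at finding a hidden predictor than keeping $d$ at random. The strength of the signal affects only the constants.

The next theorem removes the restriction on precision. It also allows (C2) to be replaced by the following condition.

**(C2\*):** $\int L^{1+\kappa}\,d(Q\otimes\nu^s)<\infty$ for some $\kappa>0$.

**Theorem 2.** *Assume (C1), and (C3) with $k=1$. Put $\tilde n=n$ if (C2) holds, and $\tilde n=n^{1+1/\kappa}$ if only (C2\*) holds. Then $\operatorname{rk}(\alpha)/p$ converges in distribution to the uniform law on $(0,1)$ in each of the following cases:*

*(i) the utilities are $b$-bit and $b\tilde n^2/p\to0$;*

*(ii) the utilities have degree one and $\tilde n^2\ln n/p\to0$;*

*(iii) the utilities have any fixed degree and $\tilde n^3/p\to0$.*

No smoothness, moment or positive definiteness condition is imposed on the kernel. In particular, no kernel fixed in advance lets HSIC find a hidden predictor in these models when $p$ grows faster than every power of $n$.

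**Corollary 1.** *Assume (C1) and (C3). Run CSVS$_1$ or CSVS$_2$ with $d=o(p)$, a fixed number of slices, and weights from the unconditional Kaplan–Meier estimator. Then $\Pr(X_\alpha\text{ is retained})\to0$ in each of the following cases:*

*(i) $\nu$ has finite support and $p\gg n^{1+1/k}\ln n$;*

*(ii) (C2) holds and $p\gg n^3$;*

*(iii) (C2\*) holds and $p\gg n^{3+3/\kappa}$.*

For the converse we need a signal condition.

**(C4):** $\nu$ is uniform on $\{-1,1\}$. For a known function $\phi$ with $|\phi|\le1$, a known $\theta>0$, and some $S\subset\mathcal D\setminus\{\alpha\}$ with $|S|=k$, we have $|E\{\phi(R)X_\alpha\prod_{j\in S}X_j\}|\ge\theta$.

**Theorem 3.** *Assume (C1) and (C4), and let $p\to\infty$. There are constants $c_1,c_2>0$ for which the following hold.*

*(i) Suppose that $nb\le p$ and $n(nb/p)^k\ge c_1\ln p$. With probability tending to one, the rule $\hat u^{\rm S}_\beta>\theta/2$ retains $X_\alpha$ and no predictor outside $\mathcal D$. Under $P_0$ it retains at most one predictor on average.*

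*(ii) Suppose that $k=1$, that $\phi$ is the indicator of a slice in $\mathcal J$, and that $p\ln p\le c_2n^2$. With probability tending to one, $\hat u^{\rm E}_\alpha>\max_{\beta\notin\mathcal D}\hat u^{\rm E}_\beta$.*

Now assume (C1), (C3) and (C4), and let $nb\le p$ and $1\le d\le p^\eta$ for a fixed $\eta<1$. By (4.1), every $b$-bit threshold rule of expected null size at most $d$ fails if $n(nb/p)^k=o(\ln p)$. By Theorem 3(i), one such rule succeeds if $n(nb/p)^k\ge c_1\ln p$. The critical dimension is therefore
$$p\asymp bn\Big(\frac n{\ln p}\Big)^{1/k}.\tag{4.2}$$

Theorem 3(ii) shows that Theorem 2(ii) is sharp under (C2) up to a factor $(\ln n)^2$. In terms of the power of $n$, no linear statistic with any kernel improves on the Euclidean two-stage utility for binary pair interactions.

## 5. Examples

**Example 1.** Let the predictors be independent random signs, and let the hazard be
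$$h(t\mid\mathbf X)=h_0(t)\exp(\lambda X_1\cdots X_{k+1}),\qquad\lambda\ne0,$$
with censoring independent of $(Y,\mathbf X)$. Every active predictor is hidden to order $k$, and (C2) holds with $M=2$. Condition (C4) holds with $\phi=1\{T\le t_0,\delta=1\}$ whenever this event has probability strictly between zero and one, because its conditional probability is then strictly monotone in the linear predictor.

Hence (4.2) applies. The critical power of $n$ is $2$ for a pair, $3/2$ for a triple and $4/3$ for four predictors. In contrast, a search over all $(k+1)$-tuples succeeds when $n\ge c\ln p$, by the proof of Theorem 3(i) with $\gamma=1$. The information is in the data, and it is lost in passing to a dissimilarity matrix.

**Example 2.** Let $X_1$ and $X_2$ be standard normal with correlation $\varrho$, where $0<|\varrho|<1$, and let $\ln Y=X_2-\varrho X_1+\epsilon$. The error, the censoring time and the other predictors are independent of each other and of $(X_1,X_2)$. The error and the other predictors are standard normal. Then $X_1$ is active and hidden.

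A nondegenerate Gaussian density ratio has a finite moment of order $1+\kappa$ for small $\kappa$. Independent censoring preserves this property by Jensen's inequality. Thus (C2\*) holds, and Corollary 1(iii) shows that both CSVS procedures lose $X_1$ at a polynomial dimension.

This does not conflict with the simulations of YYY. In their Example 2, the hidden predictor has correlation $\varrho^{0.7}$ with every other predictor, while all other pairs have the smaller correlation $\varrho$. That design violates (C1), and the hidden predictor can be recognized in it without using the response.

## 6. Discussion

With independent noise predictors, marginal screening works in exponential dimension, but the search for hidden predictors through a fixed dissimilarity stops at a polynomial dimension. To go further, a method must leave the class in Definition 1. It can scan individual pairs of predictors, use several matrices jointly, or learn the dissimilarity from the data, as iterative and conditional screening in effect do.

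Our results do not cover data-dependent dissimilarities, including those computed after standardizing columns by sample moments. Nor do they cover correlated noise predictors. We do not know whether the exponent $3$ in Theorem 2(iii) can be lowered to $2$, and we do not claim that the exponents under (C2\*) are sharp.

## Appendix

### A.1 A common pool for all models

Fix $a\ge1$ distinct indices $A=(\alpha,\beta_1,\ldots,\beta_{a-1})$. Condition on the hidden predictor being at position $\alpha$ and on the $\beta_j$ lying outside $\mathcal D$. Put $V=(R,\mathbf X_A)$, and let $Z=(Z_1,\ldots,Z_q)$ be the other $q=p-a$ predictors. Put $m=s-1$ and assume $q\ge2m$.

The other members of $\mathcal D$ are placed by a uniform injection $\pi:\{1,\ldots,m\}\to\{1,\ldots,q\}$. One observation has law $P_\pi$, with density $L_\pi=L(R,X_\alpha,Z_\pi)$ relative to $P_0$. Condition (C3) gives
$$E_0(L_\pi\mid V,Z_{\pi(S)})=1\qquad\text{whenever }|S|<k.\tag{A.1}$$
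Let $\mathbf V=(\mathbf V_j)_{j\in A}$ and $\mathbf K=(\mathbf K_j)_{j\in A}$. Write $P^*_\pi$ and $P^*_0$ for the laws of $(\mathbf V,\mathbf K)$ under samples of size $n$ from $P_\pi$ and $P_0$.

**Proposition A.1.** *Suppose that (A.1) holds and $L_\pi\le M$ for an integer $M\ge2$. Put $N=Mn$.*

*(a) For $b$-bit utilities, $E_\pi\,\mathrm{KL}(P_\pi^*\,\|\,P_0^*)\le c\,n(nb/q)^k$, where $c$ depends only on $a$, $m$ and $M$.*

*(b) Let $\psi\in\{0,1\}$ be determined by the ordering of $\hat u_j$, $j\in A$. Then*
$$E_\pi|P_\pi^*(\psi=1)-P_0^*(\psi=1)|\le c(H/q)^{1/2}+2/n.$$
*Here $H=bN^2$ for $b$-bit utilities, $H=N^2\ln N$ for degree one, and $H=N^3$ for fixed degree. The constant $c$ does not depend on $M$.*

Both parts use the following construction. Draw a pool $O_1,\ldots,O_N$ from $P_0$, with seeds for all pairs. Let $(\mathbf V^+,\mathbf K^+)$ be the analogue of $(\mathbf V,\mathbf K)$ for the whole pool. *The pool does not depend on $\pi$.*

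With independent uniform variables $U_i$, define
$$B_i=1\{U_i\le L_\pi(O_i)/M\},\qquad i=1,\ldots,N.$$
By (A.1) with $S=\emptyset$, the $B_i$ are independent Bernoulli$(1/M)$ variables, and $B$ is independent of $\mathbf V^+$. Let $B'$ have the same law as $B$ and be independent of everything else.

Let $\tau=\Pr(\sum_iB_i\ge n)$. A binomial law with integer mean has that mean as a median (Kaas and Buhrman, 1980), so $\tau\ge1/2$. Given $B$, the selected observations are independent with law $P_\pi$. Given $B'$, those selected by $B'$ are independent with law $P_0$.

For $\omega\in\{0,1\}^N$, restrict $(\mathbf V^+,\mathbf K^+)$ to the first $n$ indices selected by $\omega$. Return a symbol $\dagger$ if there are fewer than $n$. The result has law
$$\tau P_\pi^*+(1-\tau)\delta_\dagger\ \text{ for }\omega=B,\qquad \tau P_0^*+(1-\tau)\delta_\dagger\ \text{ for }\omega=B'.\tag{A.2}$$
This is the step that uses the pairwise form: the matrix of a subsample is a submatrix of the matrix of the pool.

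### A.2 Proof of Proposition A.1(a)

The first lemma extends the level-$k$ inequality (O'Donnell, 2014, Section 9.5) to a general product law.

**Lemma A.1.** *Let $Z_1,\ldots,Z_q$ be independent with law $\nu$. Let $f:\mathbb R^m\to[0,M]$ satisfy $E\{f(Z_1,\ldots,Z_m)\mid Z_S\}=1$ for all $S\subset\{1,\ldots,m\}$ with $|S|<k$. If $F=F(Z)$ takes at most $e^H$ values, where $H\ge1$, then*
$$E_\pi E\big[E\{f(Z_\pi)-1\mid F\}^2\big]\le c(m,M)\,(H/q)^k.$$

*Proof.* The left side is at most $M^2$, so assume $H\le q$. The Hoeffding decomposition writes $f-1$ as a sum of at most $2^m$ functions. Each has $t\ge k$ arguments, is bounded by $2^mM$, and integrates to zero in each argument. By the Cauchy–Schwarz inequality, it suffices to treat one such function $h$.

Let $\mathcal E$ be a level set of $F$ with positive probability. For ordered $t$-tuples $\mathbf j$ of distinct indices, put $y_{\mathbf j}=E\{h(Z_{\mathbf j})\mid\mathcal E\}$ and $\Gamma=\sum_{\mathbf j}y_{\mathbf j}h(Z_{\mathbf j})$. For $u\ge2$, Hölder's inequality gives
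$$\|y\|^2=E(\Gamma\mid\mathcal E)\le\Pr(\mathcal E)^{-1/u}\|\Gamma\|_u.$$

Let $Z'$ be an independent copy of $Z$. Let $h^\circ_{\mathbf j}$ be the sum of the $2^t$ versions of $h(Z_{\mathbf j})$ in which some arguments are replaced by their primed copies, with a factor $-1$ for each replacement. Then $E(h^\circ_{\mathbf j}\mid Z)=h(Z_{\mathbf j})$. Exchanging $Z_j$ and $Z'_j$ multiplies $h^\circ_{\mathbf j}$ by $-1$ if $j\in\mathbf j$, and leaves it unchanged otherwise. Hence, with independent random signs $\varepsilon_j$,
$$\|\Gamma\|_u\le\Big\|\sum_{\mathbf j}y_{\mathbf j}h^\circ_{\mathbf j}\prod_{j\in\mathbf j}\varepsilon_j\Big\|_u\le(u-1)^{t/2}\sqrt{t!}\;2^t\|h\|_\infty\|y\|.$$
The first step is Jensen's inequality followed by symmetrization. The second is Bonami's inequality, applied given $(Z,Z')$: a polynomial $\Pi$ of degree $t$ in random signs satisfies $\|\Pi\|_u\le(u-1)^{t/2}\|\Pi\|_2$ (O'Donnell, 2014, Theorem 9.21).

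Taking $u=2-\ln\Pr(\mathcal E)$ gives $\|y\|^2\le c\{1-\ln\Pr(\mathcal E)\}^t$. The level sets with $-\ln\Pr(\mathcal E)>H+x$ have total probability at most $e^{-x}$. Averaging over level sets therefore gives $E\|y\|^2\le cH^t$. Finally, there are at least $(q/2)^t$ tuples, and $(H/q)^t\le(H/q)^k$. ∎

We now prove part (a). Write $I(\cdot\,;\cdot)$ for mutual information. By (A.2) and the data processing inequality,
$$\tfrac12\mathrm{KL}(P^*_\pi\,\|\,P^*_0)\le I(B;\mathbf V^+,\mathbf K^+)=\sum_{i=1}^N I(B_i;\mathbf V^+,\mathbf K^+,B_{<i}).$$
The equality uses the chain rule and the independence of the $B_i$.

Let $W_i$ consist of the seeds, $V_i$, and $(O_l,U_l)_{l\ne i}$. Let $F_i$ be the $i$th row and column of $\mathbf K^+$. For each $\pi$, the triple $(\mathbf V^+,\mathbf K^+,B_{<i})$ is a function of $(W_i,F_i)$. Bounding the divergence between Bernoulli laws by the chi-squared divergence, the $i$th term is at most
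$$I(B_i;W_i,F_i)\le\frac1{M-1}\,E\big[E\{L_\pi(O_i)-1\mid W_i,F_i\}^2\big].$$

Given $W_i$, the vector $Z$ of observation $i$ has law $\nu^q$. Moreover, $F_i$ is a function of this vector that takes at most $2^{2Nab}$ values and does not depend on $\pi$. By (A.1), Lemma A.1 applies for almost every value of $W_i$. The average of each term over $\pi$ is thus at most $c(Nb/q)^k$. Summing the $N$ terms completes the proof. ∎

### A.3 Proof of Proposition A.1(b)

We use the following bound (Matoušek, 2002, Theorem 6.2.1). If $J\ge w\ge2$, then $J$ polynomials of degree at most $g$ in $w$ real variables realize at most $(50gJ/w)^w$ sign vectors in $\{-,0,+\}^J$.

For degree one we need a finer tool. The next lemma is a variant of Theorem 2.6 of Braverman et al. (2019). We follow their argument, which uses the triangulation of Clarkson (1988), and give the proof because we need weights and groups of forms.

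**Lemma A.2.** *Let $\mu$ be a probability on a finite set $\Omega$. To each $\omega\in\Omega$ attach at most $r$ linear forms on $\mathbb R^w$, where $w\ge2$. Say that $\omega$ crosses a set if one of its forms does not have constant sign on that set. For $\epsilon\in(0,1)$, put*
$$J=r|\Omega|+w,\qquad t_0=\lceil\epsilon^{-1}w^2\ln(3J)\rceil,\qquad t=w+rt_0.$$
*There is a map $x\mapsto\Delta(x)\subset\mathbb R^w$ with at most $(50t)^{2w}$ values such that, for every $x$, we have $x\in\Delta(x)$ and $\mu\{\omega\text{ crosses }\Delta(x)\}\le\epsilon$.*

*Proof.* Add the $w$ coordinate forms to the collection, which then has at most $J$ members. Call a ray *special* if $w-1$ linearly independent forms of the collection vanish on it. A *special cone* is the set of strictly positive combinations of at most $w$ special rays. There are at most $(2J^{w-1}+1)^w<(3J)^{w^2}$ special cones.

Draw $t_0$ independent elements from $\mu$. A cone crossed with probability greater than $\epsilon$ escapes all of them with probability at most $e^{-\epsilon t_0}$. By the union bound, some draw crosses every such special cone. Let $\mathcal N$ consist of the forms of this draw and the coordinate forms, so that $|\mathcal N|\le t$.

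Given $x$, let $\mathcal C_0$ be the set of points at which each $\lambda\in\mathcal N$ either vanishes or has the same sign as at $x$. This is a pointed polyhedral cone, and its extreme rays are special. For every nonzero face $\mathcal C$ of such a cone, fix a generator $v(\mathcal C)$ of one of its extreme rays.

Start from $x_0=x$. While $\mathcal C_h\ne\{0\}$, put $v_h=v(\mathcal C_h)$ and
$$z_h=\min\{\lambda(x_h)/\lambda(v_h):\lambda\in\mathcal N,\ \lambda(v_h)\ne0\}\ge0.$$
Let $\lambda_h$ attain the minimum, and set
$$x_{h+1}=x_h-z_hv_h,\qquad\mathcal C_{h+1}=\mathcal C_h\cap\ker\lambda_h.$$
Then $x_{h+1}\in\mathcal C_{h+1}$, and $\mathcal C_{h+1}$ is a face of $\mathcal C_h$ of smaller dimension. The process stops after at most $w$ steps, with $x=\sum_hz_hv_h$.

Let $\Delta(x)$ be the special cone generated by those $v_h$ with $z_h>0$. It contains $x$. Each form in $\mathcal N$ has constant sign on it, because all the $v_h$ lie in $\mathcal C_0$. By the choice of the draw, it is crossed with probability at most $\epsilon$.

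The cone $\Delta(x)$ is determined by the sign vector of $x$ on $\mathcal N$ and by the sequence $(\lambda_h,1\{z_h>0\})_h$. These have at most $(50t)^w$ and $(2t+1)^w$ values, respectively. ∎

We now prove part (b). Let $\psi(\omega)$ be the value of $\psi$ on the subsample selected by $\omega$, and let it be zero if fewer than $n$ observations are selected. In each case we construct a function $\Delta$ of the pool that takes at most $e^{cH}$ values for each value of $\mathbf V^+$.

- *$b$-bit utilities.* Take $\Delta=\mathbf K^+$.
- *Fixed degree.* Given $\mathbf V^+$, all the values $\psi(\omega)$ are determined by the signs of at most $a^2n^{c_0}2^N$ polynomials in the $aN^2$ entries of $\mathbf K^+$. Let $\Delta$ be their sign vector. The logarithm of the number of its values is at most $cN^3$.
- *Degree one.* Given $\mathbf V^+$, apply Lemma A.2 to $x=(\mathbf K^+,1)$, with $w=aN^2+1$. Take $\Omega=\{0,1\}^N$, let $\mu$ be the law of $B'$, and put $\epsilon=1/n$. Attach to $\omega$ the at most $a^2n^{c_0}$ forms that determine $\psi(\omega)$. Then $t$ is bounded by a polynomial in $N$, so $2w\ln(50t)\le cN^2\ln N$. Taking the first admissible option at each finite choice makes $\Delta$ measurable.

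Define $\tilde\psi(\mathbf V^+,\Delta,\omega)$ to be "?" if we are in the degree-one case and $\omega$ crosses $\Delta$. Otherwise let it equal $\psi(\omega)$, which is then determined by $(\mathbf V^+,\Delta,\omega)$. With $\omega=B'$, the value "?" has probability at most $1/n$.

For either choice of $\omega$,
$$\{\tilde\psi=1\}\subset\{\psi(\omega)=1\}\subset\{\tilde\psi\in\{1,?\}\}.$$
Both outer events are determined by $(\mathbf V^+,\Delta,\omega)$. Hence (A.2) and Pinsker's inequality give
$$\tau\,|P^*_\pi(\psi=1)-P^*_0(\psi=1)|\le\{I(B;\mathbf V^+,\Delta)/2\}^{1/2}+1/n.\tag{A.3}$$

Let $\mathbf Z^+_\pi$ be the $m$ columns of the pool indexed by $\pi$. The vector $B$ is independent of $\mathbf V^+$, and is generated from $(\mathbf V^+,\mathbf Z^+_\pi)$ and the independent variables $U_i$. Therefore
$$I(B;\mathbf V^+,\Delta)\le I(\mathbf Z^+_\pi;\Delta\mid\mathbf V^+).$$
If $\pi_1,\ldots,\pi_{\lfloor q/m\rfloor}$ have disjoint ranges, their blocks of columns are independent given $\mathbf V^+$. It follows that
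$$\sum_jI(\mathbf Z^+_{\pi_j};\Delta\mid\mathbf V^+)\le cH.$$
Obtain these injections by cutting a uniform permutation into blocks. Each is then uniform, so $E_\pi I(B;\mathbf V^+,\Delta)\le cH/\lfloor q/m\rfloor$. Inserting this in (A.3), and using Jensen's inequality and $\tau\ge1/2$, completes the proof. ∎

### A.4 Proofs of Theorems 1 and 2 and Corollary 1

Under (C2), we may take $M$ to be an integer with $M\ge2$.

*Uniformity of the rank.* Fix $a\ge2$, and draw $\beta_1,\ldots,\beta_{a-1}$ without replacement from outside $\mathcal D$. Then $A$ is a uniform ordered tuple, and given $A$ the injection $\pi$ is uniform. Let $\psi$ indicate that every $\beta_j$ ranks ahead of $\alpha$. Since $a$ and $s$ are fixed,
$$\Pr(\psi=1)=E\big[\{\operatorname{rk}(\alpha)/p\}^{a-1}\big]+O(1/p).$$
Under $P_0$ the data are independent of $A$. Each member of the tuple is then equally likely to rank last, so the average of $P^*_0(\psi=1)$ over $A$ is exactly $1/a$.

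It therefore suffices to show that $E_\pi|P^*_\pi(\psi=1)-P^*_0(\psi=1)|\to0$ uniformly in $A$. All moments of $\operatorname{rk}(\alpha)/p$ then converge to those of the uniform law. For Theorem 1(i), this follows from Proposition A.1(a) and Pinsker's inequality. For Theorem 2 under (C2), it follows from Proposition A.1(b).

Under (C2\*), take $M=\lceil n^{1/\kappa}\rceil$ and
$$\tilde L_\pi=\min(L_\pi,M)+E_0\{(L_\pi-M)_+\mid V\}.$$
Then $0\le\tilde L_\pi\le M+1$ and $E_0(\tilde L_\pi\mid V)=1$. The samples of size $n$ generated by $L_\pi$ and $\tilde L_\pi$ differ in total variation by at most
$$nE_0(L_\pi-M)_+\le nM^{-\kappa}E_0\big(L_\pi^{1+\kappa}1\{L_\pi>M\}\big)\to0.$$
Apply Proposition A.1(b) to $\tilde L_\pi$, with $N=(M+1)n\asymp\tilde n$. This completes the proof of Theorem 2. ∎

*Proof of Theorem 1(ii).* Take $a=1$. Let $x$ and $y$ be the probabilities of retaining position $\alpha$ under $P_\pi$ and $P_0$, averaged over $\alpha$ and $\pi$. Then $y\le d/p$. Write $\mathrm{kl}$ for the divergence between Bernoulli laws. Data processing, joint convexity and Proposition A.1(a) give
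$$x\ln(1/y)-\ln2\le\mathrm{kl}(x,y)\le c\,n(nb/p)^k.$$
This is (4.1). ∎

*Proof of Corollary 1.* A retained predictor has rank at most $d$ for $\hat u^{\rm M}$ or for the second utility. It therefore suffices that each of these ranks, divided by $p$, is asymptotically uniform. The weights and slices are functions of the responses, so all three utilities are pairwise.

If $\nu$ has $v$ support points, the Euclidean distance between two copies of $\mathbf X_{-\beta}$ is determined by $v^2$ counts, each less than $p$. The utilities are then $\lceil v^2\log_2p\rceil$-bit, and case (i) follows from Theorem 1(i).

In general, let $\rho_\beta$ be the Euclidean distance between copies of $(T,\mathbf X_{-\beta})$, or between copies of $\mathbf X_{-\beta}$. The sample distance covariances and variances are polynomials of degree at most two in $\mathbf K_\beta$, with coefficients depending on $\mathbf V_\beta$. Each utility is a fixed semialgebraic function of boundedly many of them, if we set a ratio to zero when it is undefined. By the Tarski–Seidenberg theorem, the family has fixed degree. Cases (ii) and (iii) follow from Theorem 2(iii). ∎

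### A.5 Proof of Theorem 3

*Part (i).* Each observation reveals $nb\le p$ independent uniform coordinates. For $n\ge2k$, split these draws into $k$ groups of at least $nb/(2k)$ draws each. A given group contains a given index with probability at least $nb/(4kp)$. Hence $\gamma\ge\{nb/(4kp)\}^k$.

For fixed $(\beta,S)$, the summands in $\hat u^{\rm S}_\beta$ are independent, are bounded by one, and have variance at most $\gamma$. The normalized sum has mean $E\{\phi(R)X_\beta\prod_{j\in S}X_j\}$. By Bernstein's inequality, it deviates from this mean by $\theta/2$ or more with probability at most $2\exp(-n\gamma\theta^2/11)$.

There are at most $p^{k+1}$ pairs $(\beta,S)$. For $c_1$ large enough, all deviations are below $\theta/2$ with probability at least $1-2p^{-2}$. The means vanish for $\beta\notin\mathcal D$, and for every $\beta$ under $P_0$. For $\beta=\alpha$, one mean has absolute value at least $\theta$. Both claims follow.

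*Part (ii).* Let $n_I$ be the number of responses in slice $I$, and put
$$\bar z_{I\beta j}=n^{-1}\sum_i1\{R_i\in I\}X_{i\beta}X_{ij}.$$
For signs, $1-|x-x'|=xx'$. The last factor in $\hat u^{\rm E}_\beta$ is the inner product of $\mathbf X_{i,-\beta}$ and $\mathbf X_{l,-\beta}$. Thus
$$\hat u^{\rm E}_\beta=\sum_{I\in\mathcal J}\sum_{j\ne\beta}\big(\bar z_{I\beta j}^2-n_I/n^2\big).$$

Fix $I$ and $\beta$, and condition on the responses and column $\beta$. The terms with $j\notin\mathcal D$ are independent and centered, with subexponential norm at most $c/n$. By Bernstein's inequality, their sum is at most $c(p\ln p)^{1/2}/n$ in absolute value with probability at least $1-p^{-3}$.

For each $j\in\mathcal D\setminus\{\beta\}$, Hoeffding's inequality gives $|\bar z_{I\beta j}-E\bar z_{I\beta j}|\le c(\ln p/n)^{1/2}$ with probability at least $1-p^{-3}$. These means vanish if $\beta\notin\mathcal D$. For $\beta=\alpha$, one of them has absolute value at least $\theta$.

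By the union bound, with probability at least $1-cp^{-2}$,
$$\max_{\beta\notin\mathcal D}\hat u^{\rm E}_\beta\le\frac{c(p\ln p)^{1/2}}n,\qquad\hat u^{\rm E}_\alpha\ge\Big\{\theta-c\Big(\frac{\ln p}n\Big)^{1/2}\Big\}_+^2-\frac{c(p\ln p)^{1/2}}n.$$
Since $\ln p/n\le(p\ln p)^{1/2}/n\le c_2^{1/2}$, the claim follows for $c_2$ small enough. ∎
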